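\documentclass[11pt]{article}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\OO}{O}
\DeclareMathOperator{\Comp}{Comp}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\sign}{sign}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\par\medskip\noindent\emph{#1}\newline}

\title{Sharp Complexity of the Nested Value-at-Risk\\ with Time-Discretized Brownian Risk Factors}
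\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}
\begin{minipage}{.85\linewidth}
\small
{\bf Abstract.}
Cr\'epey, Frikha, Louzi and Spence (2024) compute the value-at-risk of a nested loss to accuracy $\eps$ at a best cost of $\OO(\eps^{-2}|\ln\eps|^{5/2})$, assuming that cash flows are sampled exactly at a fixed price. They leave open the case of risk factors that must be discretized in time.
We determine the worst-case complexity of this problem, over all randomized algorithms, for Lipschitz functionals of a Brownian path whose loss density is bounded, and bounded below near the value-at-risk. Evaluating a cash flow on a path with $n$ time steps costs $n$.
The complexity has exact order $\eps^{-2}|\ln\eps|^4$ if the functionals are Lipschitz for the $L^2$ norm, or for the supremum norm with freely chosen time grids. It has exact order $\eps^{-2}|\ln\eps|^5$ for the supremum norm with uniform grids.
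The lower bounds persist for smooth, nearly Gaussian losses with bounded inner noise. The upper bounds are attained by an adaptive multilevel stochastic approximation scheme.

\medskip\noindent
{\bf Keywords.} value-at-risk; nested Monte Carlo; multilevel Monte Carlo; stochastic approximation; lower bounds

\noindent
{\bf MSC.} Primary 65C05, 65Y20; secondary 62L20, 91G60
\end{minipage}
\end{center}

\section{Introduction}

The value-at-risk (VaR) of a portfolio is a quantile of its loss at a future date. In the absence of a pricing formula, that loss is only known as a conditional expectation of later cash flows, so the quantile must be computed by nested simulation. If the cash flows depend on the trajectory of continuous-time risk factors, every simulated trajectory must also be discretized.

The cost of nesting has mostly been studied with exact cash flow samples. For a root mean square error $\eps$ on a loss probability, plain nested Monte Carlo costs $\OO(\eps^{-3})$ (Gordy and Juneja \cite{GJ10}). Broadie et al.~\cite{BDM11} concentrate the inner samples on scenarios near the threshold. Giles and Haji-Ali \cite{GH19} combine this idea with the multilevel method (Giles \cite{Gil08}) and reach $\OO(\eps^{-2}|\ln\eps|^2)$; see also Elfverson et al.~\cite{EHM16} and Haji-Ali et al.~\cite{HST22}. For the VaR itself, the stochastic approximation (SA) approach of Bardou et al.~\cite{BFP09} was made multilevel by Cr\'epey et al.~\cite{CFL25}, and then adaptive by Cr\'epey, Frikha, Louzi and Spence \cite{CFLS}. The latter obtain $\OO(\eps^{-2}|\ln\eps|^{7/2})$ for sub-Gaussian inner noise, and $\OO(\eps^{-2}|\ln\eps|^{5/2})$ in their most favorable framework.

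In its Remark~2.1 and its conclusion, \cite{CFLS} raises the question of risk factors that come from a stochastic differential equation, and points to randomized debiasing in the manner of Rhee and Glynn \cite{RG15}. When the discretization has strong order one, debiasing does produce inner samples of finite variance and finite expected cost. Giles et al.~\cite{GHS23} use this, and observe that it breaks down at strong order one half. Order one half is, however, the best available for approximating a whole Brownian path.

For a single expectation of a Lipschitz path functional, the multilevel Euler method is optimal up to logarithms, by the $\eps^{-2}$ lower bound of Creutzig et al.~\cite{CDMR09}; see also Giles et al.~\cite{GHMR19}. Lower bounds for nested problems have been studied with exact inner samples and with scenarios that are opaque labels. Wang et al.~\cite{Wang22} consider quantiles, over a class with no upper bound on the density, and Nguyen \cite{Ngu26} considers convex penalties. We know of no lower bound that accounts for nesting and discretization together.

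\medskip
In this article we show that \emph{the logarithmic costs of nesting and of discretization multiply}. Take a Brownian risk factor, Lipschitz cash flows, and a loss density that is bounded, and bounded below near the VaR. With exact samples, the VaR costs $\OO(\eps^{-2}|\ln\eps|^2)$. With discretization, one expectation costs $\OO(\eps^{-2}|\ln\eps|^{2+\kappa})$, where $\kappa=1$ for the supremum norm on uniform grids and $\kappa=0$ in our other frameworks. We prove that, with both, the worst-case complexity has exact order
\[
\eps^{-2}|\ln\eps|^{4+\kappa}.
\]
In particular, no algorithm retains either of the two rates of \cite{CFLS} on this class once time steps are paid for.

The main contribution is the lower bound. It lets the algorithm choose every path at which the cash flow is evaluated. It therefore covers adaptive refinement, debiasing, extrapolation, importance sampling, quasi-Monte Carlo and regression across scenarios. Separate lower bounds for the two difficulties would only give their maximum. The product comes from an inequality on the posterior variance of the loss in a single scenario (Proposition~\ref{prp:info}). The matching algorithm is assembled from known tools.

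Section~\ref{sec:setting} gives the setting and the main theorem. Section~\ref{sec:upper} presents the algorithm. Section~\ref{sec:hard} constructs the hard portfolios, and Section~\ref{sec:lower} derives the lower bound from them. The proofs are in the appendices.

\section{Value-at-Risk with Discretized Risk Factors}
\label{sec:setting}

\subsection{Portfolios}

The risk horizon is $1$ and the maturity is $2$. The $\R^d$-valued risk factor solves
\begin{equation}\label{eq:sde}
\dd S_t=\mu(S_t)\dd t+\varsigma(S_t)\dd W_t,\qquad S_0=0,
\end{equation}
where $\mu$ and $\varsigma$ are bounded and Lipschitz, and $W$ is a Brownian motion with filtration $(\mathcal F_t)$. The scenario is $Y=(S_t)_{t\le1}$ and the inner randomness is $Z=(W_{1+t}-W_1)_{t\le1}$.

A portfolio is a measurable real functional $\varphi$ of c\`adl\`ag paths on $[0,2]$. Its loss and its VaR at level $\alpha\in(0,1)$ are
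\[
X^0=\E[\varphi(S)|Y],\qquad \xi^0_\star=\inf\{\xi:F_{X^0}(\xi)\ge\alpha\}.
\]
For $h\in\mathcal H=\{1,\frac12,\frac13,\dots\}$, let $X^h$ be the average of $1/h$ copies of $\varphi(S)$, built from the same $Y$ and independent copies $Z^1,Z^2,\dots$ of $Z$. We write $\Phi$ for the standard Gaussian cdf, and $\|f\|_{C^r}=\max_{0\le k\le r}\|f^{(k)}\|_\infty$. On paths, $\|\cdot\|$ is either the $L^2$ norm or the supremum norm.

\begin{definition}
For $\Lambda\ge1$, the class $\mathcal P(\Lambda)$ consists of the portfolios such that
\begin{enumerate}
\item[(i)] $\varphi$ is $\Lambda$-Lipschitz for $\|\cdot\|$, and $|\xi^0_\star|\le\Lambda$;
\item[(ii)] $X^0$ has a pdf that is at most $\Lambda$ on $\R$ and at least $1/\Lambda$ on $[\xi^0_\star-1/\Lambda,\xi^0_\star+1/\Lambda]$.
\end{enumerate}
\end{definition}

\subsection{Algorithms and Their Cost}

A grid is a partition of $[0,2]$ into finitely many intervals, with $1$ as a node. We either allow only \emph{uniform} grids, or allow all grids, which we then call \emph{free}. A path is admissible if it is affine on each interval of an allowed grid. Evaluating $\varphi$ at such a path costs the least number of intervals in such a grid. This type of cost model is customary for quadrature on path space \cite{CDMR09,GHMR19}.

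An algorithm knows $\alpha$, the accuracy, the class of portfolios and the law of $S$. It draws a random seed of any law and evaluates $\varphi$ at admissible paths, one after another. Each path, the decision to stop, and the output $\widehat\xi$ are measurable functions of the seed and of the values already seen. The cost of the algorithm is the expected total cost of its evaluations. All other operations are free.

Let $\Comp(\eps,\Lambda)$ be the infimum of the worst-case cost on $\mathcal P(\Lambda)$, over the algorithms that satisfy $\E[(\widehat\xi-\xi^0_\star)^2]\le\eps^2$ for all $\varphi\in\mathcal P(\Lambda)$.

\subsection{Main Result}

The two norms and the two kinds of grids define four frameworks. Set
\[
\kappa=\begin{cases}1&\text{for the supremum norm with uniform grids,}\\0&\text{in the other three frameworks.}\end{cases}
\]

\begin{theorem}\label{thm:main}
Let $S=W$ be a scalar Brownian motion. There is $\Lambda_\alpha\ge1$ with the following property. For every $\Lambda\ge\Lambda_\alpha$ and in each framework, there are $c,C>0$ such that, for all small enough $\eps>0$,
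\[
c\,\eps^{-2}|\ln\eps|^{4+\kappa}\le\Comp(\eps,\Lambda)\le C\,\eps^{-2}|\ln\eps|^{4+\kappa}.
\]
\end{theorem}

This follows from Theorems~\ref{thm:upper} and~\ref{thm:lower} below. Table~\ref{tbl} lists the rates.

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
&Uniform grids&Free grids\\
\midrule
Lipschitz for the $L^2$ norm&$\eps^{-2}|\ln\eps|^4$&$\eps^{-2}|\ln\eps|^4$\\
Lipschitz for the supremum norm&$\eps^{-2}|\ln\eps|^5$&$\eps^{-2}|\ln\eps|^4$\\
\bottomrule
\end{tabular}
\caption{Exact order of $\Comp(\eps,\Lambda)$ for a Brownian risk factor and $\Lambda\ge\Lambda_\alpha$.}
\label{tbl}
\end{table}

\section{Adaptive Multilevel Stochastic Approximation on Discretized Paths}
\label{sec:upper}

In this section $S$ is any solution of \eqref{eq:sde}, $\varphi\in\mathcal P(\Lambda)$, and $L\ge2$ is an integer. Constants depend only on $\Lambda$ and on \eqref{eq:sde}. The proofs are in Appendix~\ref{apx:upper}.

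\subsection{Inner Multilevel Estimator}

\begin{lemma}\label{lmm:disc}
There are admissible paths $S^0,\dots,S^L$, which are measurable functions of $S$, and an event $\mathcal G\in\sigma(Y)$ with $\P(\mathcal G^c)\le C2^{-L}$, such that $S^j$ costs at most $CL^{1+\kappa}4^j$ and
\[
\E\big[\|S-S^j\|^4\big|Y\big]\le CL^{-2}16^{-j}\quad\text{on }\mathcal G,\qquad0\le j\le L.
\]
\end{lemma}

That free grids remove the logarithm in the supremum norm is known from Creutzig et al.~\cite{CMR07}.

Let $\Delta_0=\varphi(S^0)$ and $\Delta_j=\varphi(S^j)-\varphi(S^{j-1})$. Given $Y$, define
\[
\widehat X_k=\sum_{j=0}^k\frac1{4^{k-j}}\sum_{i=1}^{4^{k-j}}\Delta_j^{k,i},\qquad0\le k\le L,
\]
where each $\Delta_j^{k,i}$ is a copy of $\Delta_j$ built from $Y$ and a fresh copy of $Z$.

\begin{lemma}\label{lmm:inner}
The estimator $\widehat X_k$ costs at most $CL^{2+\kappa}4^k$, and $\E[|\widehat X_k-X^0|^4|Y]\le C16^{-k}$ on $\mathcal G$.
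\end{lemma}

\subsection{Refinement Strategy}

We use a refinement rule of the kind found in \cite{GH19,HST22,CFLS}. For $0\le k\le\ell\le L$, let $\psi_{\ell,k}=2^{-k}2^{(\ell-k)/2}$ and
\[
k_\ell(\xi)=\ell\wedge\min\{k\le\ell:|\widehat X_k-\xi|\ge\psi_{\ell,k}\},\qquad
I_\ell(\xi)=\one_{\{\widehat X_{k_\ell(\xi)}\le\xi\}},
\]
with $\min\varnothing=\infty$ and $I_{-1}=0$.

\begin{lemma}\label{lmm:refine}
For all $\xi\in\R$ and $0\le\ell\le L$,
\[
\P\big(I_\ell(\xi)\ne\one_{\{X^0\le\xi\}}\big)\le C2^{-\ell},\qquad\E[4^{k_\ell(\xi)}]\le C2^\ell.
\]
\end{lemma}

\subsection{Convergence and Complexity Analysis}

As in Dereich and M\"uller-Gronbach \cite{DM19}, the multilevel sum is placed inside a single recursion. As in \cite{RG15}, its level is randomized. Draw $\ell\in\{0,\dots,L\}$ with probability $q_\ell$ proportional to $2^{-\ell}$, draw an independent scenario $Y$, and set
\[
\widehat H(\xi)=\frac{I_\ell(\xi)-I_{\ell-1}(\xi)}{q_\ell}-\alpha.
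\]
Only those $\widehat X_k$ that the two indicators need are computed. Let $(\widehat H_n)$ be independent copies of $\widehat H$, and let $\Pi$ be the projection onto $[-\Lambda,\Lambda]$. The scheme is
\begin{equation}\label{eq:sa}
\xi_0=0,\qquad\xi_{n+1}=\Pi\big(\xi_n-\gamma_{n+1}\widehat H_{n+1}(\xi_n)\big),\qquad\gamma_n=\frac{4\Lambda^3}{n+1}.
\end{equation}

\begin{theorem}\label{thm:upper}
For all $\varphi\in\mathcal P(\Lambda)$ and $N\ge1$, the iterate $\xi_N$ costs at most $CNL^{3+\kappa}$ and satisfies
\[
\E[(\xi_N-\xi^0_\star)^2]\le C\Big(4^{-L}+\frac LN\Big).
\]
Hence, for $\eps\le\frac12$, taking $N=L4^L$ with a suitable $L=\log_2(1/\eps)+\OO(1)$ achieves accuracy $\eps$ at cost $\OO(\eps^{-2}|\ln\eps|^{4+\kappa})$.
\end{theorem}

\begin{remark}\label{rmk:upper}
\begin{enumerate}
\item[(i)] For $S=W$ and uniform grids, the scenario can be refined on demand by Brownian bridges. The expected number of arithmetic operations and Gaussian draws then has the same order as the cost. In the other cases, the scheme uses exact values of $S$ on the grids, and the theorem bounds only the cost of evaluating $\varphi$.
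\item[(ii)] If $\varphi(S)$ can be sampled exactly at unit cost, take $\widehat X_k=X^h$ with $h=4^{-k}$. The factor $L^{2+\kappa}$ disappears from Lemma~\ref{lmm:inner}, and the same proof gives $\OO(\eps^{-2}|\ln\eps|^2)$, the rate of \cite{GH19}.
\end{enumerate}
\end{remark}

\section{Construction of Hard Portfolios}
\label{sec:hard}

From now on $S=W$ is scalar. A lower bound for the $L^2$ norm with free grids implies one in the other two frameworks with $\kappa=0$, since $\|x\|_2\le\sqrt2\|x\|_\infty$. We therefore use the $L^2$ norm with free grids when $\kappa=0$, and the supremum norm with uniform grids when $\kappa=1$.

The following informal steps describe the plan. Here $J$ is of order $|\ln\eps|$.

\step{Step~1. Spreading the loss over time resolutions.}
We split the scenarios into many cells. In each cell, the loss contains a sum of $J$ unknown terms, and the term with index $j$ is visible only on paths with more than $2^j$ steps. Knowing the sum requires knowing all its terms. As a result, a unit of cost raises the posterior precision of the sum by only $\OO(J^{-2-\kappa})$.

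\step{Step~2. Spreading the VaR shift over loss resolutions.}
We move the VaR by about $\eps$ through a perturbation of the loss density that is spread over $J$ dyadic scales, with weight about $\eps/J$ on each. A unit of posterior precision then reveals only $\OO(\eps^2/J^2)$ information about this perturbation. Detecting it thus costs at least of order $\eps^{-2}J^{4+\kappa}$.

\medskip
Several ingredients are borrowed. Random signs on disjoint cells go back to Bakhvalov \cite{Bak59}. Cells defined by sign patterns of the path, and functionals built from the distance to cheap paths, appear in \cite{CDMR09}. Perturbations superposed at many scales around one point are used in \cite{Ngu26}, where they are credited to preprints of Dewasurendra. The randomly shifted lattice below is the classical dither of quantization theory \cite{Sch64}.

\subsection{Parameters and Gaussian Coordinates}

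Fix an integer $r\ge2$. Constants may now depend on $r$ and $\alpha$, unless they are called absolute. All statements hold for small enough $\eps$, and their proofs are in Appendix~\ref{apx:lower}. Set
\[
J=\Big\lfloor\frac{\log_2(1/\eps)}{6(r+5)}\Big\rfloor,\quad
\mathcal J=\{J+1,\dots,2J\},\quad
K=\lceil6\log_2(1/\eps)\rceil,\quad
\rho=2^{-2J},\quad\eta=2^{-3J}.
\]
Then $\eta^{-r-5}\le\eps^{-1/2}$ and $2^{-K}\le\eps^6$. With the absolute constant $c_0$ of Lemma~\ref{lmm:detect}, let
\[
w_j=c_0J^{\kappa/2}2^{-j/2},\qquad w=w_J,\qquad\text{so that}\quad\sum_{j\in\mathcal J}w_j\le\tfrac52w.
\]

Let $\chi(t)=\sqrt3(4|t-\frac12|-1)\one_{[0,1]}(t)$. This function has unit $L^2$ norm and is orthogonal to affine functions. Its primitive vanishes outside $[0,1]$ and has squared $L^2$ norm $\frac1{40}$. For an interval $I$ with left endpoint $t_I$, set
\[
\Gamma_I(x)=\sqrt{40}\,|I|^{-3/2}\int_Ix(t)\,\chi\Big(\frac{t-t_I}{|I|}\Big)\dd t.
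\]
By integration by parts, $\Gamma_I(W)$ is standard Gaussian and depends only on the increments of $W$ in $I$. Moreover, for every $y$ that is affine on $I$,
\begin{equation}\label{eq:Gamma}
|\Gamma_I(x)|\le\sqrt{40}\,|I|^{-1}\|x-y\|_{L^2(I)}\le\sqrt{40}\,|I|^{-1/2}\sup_I|x-y|.
\end{equation}

Let $G=\Gamma_{[0,1/3]}$ and $G'=\Gamma_{[1/3,2/3]}$. Split $[\frac23,1]$ into $K$ equal intervals $I$, and define a key and a cut-off by
\[
b(x)=(\sign\Gamma_I(x))_I\in\{\pm1\}^K,\qquad A(x)=1\wedge\min_I4K|\Gamma_I(x)|,
\]
with $\sign0=1$. Define $b'(x)$ and $A'(x)$ in the same way from $K$ equal subintervals of $[1,2]$. The keys of $W$ are uniformly distributed. By a union bound, each of the events $\{A(W)=1\}$ and $\{A'(W)=1\}$ has probability at least $\frac34$.

\subsection{The Portfolios}

The next lemma provides switches that hide a term of the cash flow from every path that is too cheap.

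\begin{lemma}\label{lmm:detect}
For some absolute $c_0>0$, there are functionals $\Psi_j$, $j\in\mathcal J$, with values in $[0,1]$, such that
\begin{enumerate}
\item[(i)] $\Psi_j(x)=0$ if, on $[1,2]$, $x$ is admissible with at most $2^j$ intervals;
\item[(ii)] $\sum_{j\in\mathcal J}w_j|\Psi_j(x)-\Psi_j(x')|\le4\|x-x'\|$ for all paths $x,x'$;
\item[(iii)] the $\Psi_j(W)$ depend only on $Z$, and they all equal $1$ with probability at least $\frac34$.
\end{enumerate}
\end{lemma}

A \emph{cell} is a pair $\omega=(b,i)\in\{\pm1\}^K\times\mathbb Z$. Given shifts $U_b\in[0,w)$, its center is $m_\omega=U_b+iw$. The cell $\omega(x)$ of a path is the one with key $b(x)$ for which
\[
\theta(x)=\frac{G(x)-m_{\omega(x)}}w\in\big[-\tfrac12,\tfrac12\big).
\]
Let $\beta(\theta)=1\wedge(2-4|\theta|)$. Given signs $\zeta_{\omega,b',j}\in\{\pm1\}$, and omitting the argument $x$, define
\begin{equation}\label{eq:payoff}
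\varphi=G+\eta G'+A\,\beta(\theta)\Big(-w\theta+A'\sum_{j\in\mathcal J}w_j\Psi_j\,\zeta_{\omega,b',j}\Big).
\end{equation}

\begin{lemma}\label{lmm:lip}
For all shifts and signs, $\varphi$ is Lipschitz with an absolute constant. We fix an absolute $\Lambda_0$ that bounds this constant in all four frameworks.
\end{lemma}

Let $p_{b',j}=\E[A'(W)\Psi_j(W)\one_{\{b'(W)=b'\}}]$ and $p_j=\sum_{b'}p_{b',j}$. Then $p_{b',j}\le2^{-K}$ and $\frac12\le p_j\le1$. At the path $W$, the quantities $G,G',A,\theta,\omega$ depend only on $Y$, while $A',b',\Psi_j$ depend only on $Z$. Hence
\begin{equation}\label{eq:loss}
X^0=G+V,\qquad V=\eta G'+A\beta(\theta)(R_\omega-w\theta),\qquad
R_\omega=\sum_{j\in\mathcal J}w_j\sum_{b'}p_{b',j}\zeta_{\omega,b',j}.
\end{equation}
Also $|\varphi(W)-X^0|\le5w$. Where $A\beta(\theta)=1$, the loss equals $m_\omega+R_\omega+\eta G'$.

\subsection{Two Priors}

We now draw the shifts and signs at random, under one of two laws $\Q_0$ and $\Q_1$. Under both, the $U_b$ are independent and uniform on $[0,w)$, and each cell carries a hidden vector $D_\omega=(D_{\omega,j})_{j\in\mathcal J}$. Given $U$ and $D$, we draw independent variables
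\[
\Upsilon_{\omega,b',j}\sim\mathcal N(D_{\omega,j},\sigma_j^2),\qquad\sigma_j=\sqrt{2/\pi}\,p_jw_j,
\]
and set $\zeta_{\omega,b',j}=\sign\Upsilon_{\omega,b',j}$. This choice of $\sigma_j$ makes $R_\omega$ close to $T_\omega=\sum_jD_{\omega,j}$.

Under $\Q_0$, the $D_{\omega,j}$ are i.i.d.\ $\mathcal N(0,\rho^2/J)$ and independent of $U$. Let $\bar\xi_0$ be the $\alpha$-quantile of the averaged cdf $\E_{\Q_0}[F_{X^0}]$. Put
\[
c_\alpha=\frac1{30}\min_{|x-\Phi^{-1}(\alpha)|\le2}\Phi'(x),\qquad a=\frac{20\eps}{c_\alpha J},\qquad
B(x)=\int_{\eta^2}^{\rho^2}\e^{-x^2/(2t)}\frac{\dd t}t,
\]
and
\[
g(x)=aB'(x-\bar\xi_0),\qquad u(x,v)=\int_\R g(x+\sqrt v\,z)\Phi'(z)\dd z.
\]

\begin{lemma}\label{lmm:tilt}
\begin{enumerate}
\item[(i)] $\|u(\cdot,v)\|_{C^{r+1}}\le\|g\|_{C^{r+1}}\le C\eps^{1/2}\le\frac12$ for all $v\ge0$.
\item[(ii)] $|\partial_xu(x,v)|\le2a/v$ for all $x\in\R$ and $v>0$.
\item[(iii)] $\int|u(x,\rho^2)|\dd x\le4a$, $\int B\le6\rho$, and $B\ge J/6$ on $[-2\eta,2\eta]$.
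\end{enumerate}
\end{lemma}

Under $\Q_1$, the $D_\omega$ are independent given $U$, and $D_\omega$ has density
\begin{equation}\label{eq:tilt}
\frac{1+g(m_\omega+T_\omega)}{1+u(m_\omega,\rho^2)}
\end{equation}
with respect to its law under $\Q_0$.

\section{Lower Bound for All Algorithms}
\label{sec:lower}

\subsection{Regularity Analysis}

The lower bound holds on a class that is much smaller than $\mathcal P(\Lambda)$.

\begin{definition}
For $\iota>0$, the class $\mathcal R(r,\iota)$ consists of the $\Lambda_0$-Lipschitz portfolios such that
\[
|\varphi(W)-X^0|\le\iota\ \text{ a.s.},\qquad
\|F_{X^0}-\Phi\|_{C^r}\le\iota,\qquad
\|F_{X^h}-F_{X^0}\|_{C^r}\le\iota h,\quad h\in\mathcal H.
\]
\end{definition}

\begin{remark}\label{rmk:class}
For $\iota$ small and $\Lambda_\alpha$ large, both depending only on $\alpha$, we have $\mathcal R(r,\iota)\subset\mathcal P(\Lambda_\alpha)$. The class also has, with uniform constants, the main features on which the analysis of \cite{CFLS} rests. The inner noise is conditionally sub-Gaussian, the pdf of the $X^h$ are uniformly bounded and Lipschitz, and both cdf and pdf have bias $\OO(h)$.
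\end{remark}

\begin{proposition}\label{prp:regular}
Let $\bar\xi_1$ be the $\alpha$-quantile of $\E_{\Q_1}[F_{X^0}]$. Then $\bar\xi_1\le\bar\xi_0-10\eps$. Moreover, for every $\iota>0$ and $\nu\in\{0,1\}$,
\[
\Q_\nu\big(\varphi\in\mathcal R(r,\iota)\text{ and }|\xi^0_\star-\bar\xi_\nu|\le\eps\big)\to1\qquad\text{as }\eps\downarrow0.
\]
\end{proposition}

\subsection{Information Analysis}

A \emph{reading strategy} is given $U$ and an independent seed. It adaptively reads distinct entries of the array $\Upsilon$, and is charged $\sigma_j^{-2}$ for each entry whose last index is $j$. Let $P_\nu$ be the law under $\Q_\nu$ of its transcript, which includes $U$ and the seed.

\begin{proposition}\label{prp:info}
If the total charge never exceeds $t$, then $\KL(P_1\|P_0)\le16a^2t/J^2$.
\end{proposition}

The factor $a^2\asymp\eps^2/J^2$ is due to nesting. The further factor $J^{-2}$ is due to discretization.

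\subsection{Complexity Analysis}

\begin{theorem}\label{thm:lower}
Let $S=W$ be a scalar Brownian motion, $r\ge2$ and $\iota>0$. In each framework there are $c,\eps_0>0$ such that the following holds for $\eps<\eps_0$. If an algorithm satisfies
\[
\P(|\widehat\xi-\xi^0_\star|\le2\eps)\ge\tfrac34\qquad\text{for all }\varphi\in\mathcal R(r,\iota),
\]
then its worst-case cost on $\mathcal R(r,\iota)$ is at least $c\,\eps^{-2}|\ln\eps|^{4+\kappa}$. This remains true if the evaluated paths may be arbitrary on $[0,1)$ and only their intervals in $[1,2]$ are charged.
\end{theorem}

By Markov's inequality and Remark~\ref{rmk:class}, this gives the lower bound in Theorem~\ref{thm:main}. The last assertion shows that exact outer scenarios, supplied free of charge, would not lower the order of the complexity.

\section{Conclusion}

For Lipschitz functionals of a Brownian path, with the density bounds of $\mathcal P(\Lambda)$, the nested VaR costs $\eps^{-2}$ times four logarithms, or five for the supremum norm on uniform grids. Adaptive multilevel SA with an inner multilevel estimator attains these rates. Free time grids save exactly one logarithm for the supremum norm and none for the $L^2$ norm. No finite degree of smoothness of the loss distribution improves the order.

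The lower bound is a worst-case statement that uses path dependence. It does not concern cash flows that depend on a fixed number of dates. For general diffusions we have only bounded the evaluation cost from above. A lower bound for each nondegenerate diffusion, and an upper bound that includes the error of a numerical scheme for \eqref{eq:sde}, are not proved here.

\appendix

\section{Proofs of the Upper Bound}
\label{apx:upper}

\begin{proof}[Proof of Lemma~\ref{lmm:disc}]
Fix $j$ and let $n=L^{1+\kappa}4^j$, so that $n\ge L$ and $\ln n\le CL$. We show that $\E[\|S-S^j\|^4|Y]\le C(L^\kappa/n)^2$ outside an event of $\sigma(Y)$ of probability at most $\e^{-L}$. The lemma then follows from $(L+1)\e^{-L}\le C2^{-L}$.

\step{Step~1. Uniform grids.}
Let $S^j=S_{k/n}$ on the $k$th interval of the grid of mesh $1/n$, for $0\le k<2n$. Set
\[
\Theta_k=n\sup_{k/n\le t\le(k+1)/n}|S_t-S_{k/n}|^2.
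\]
The coefficients are bounded, so the exponential martingale inequality gives $c>0$ with $\E[\e^{c\Theta_k}|\mathcal F_{k/n}]\le\e$.

For the $L^2$ norm, $\|S-S^j\|^2\le n^{-2}\sum_k\Theta_k$. We have $\P(\sum_{k<n}\Theta_k>2n/c)\le\e^{-n}$ and $\E[(\sum_{k\ge n}\Theta_k)^2|Y]\le Cn^2$, which proves the claim. The same paths serve for the $L^2$ norm with free grids.

For the supremum norm, $\|S-S^j\|^2\le n^{-1}\max_k\Theta_k$. A union bound gives $\P(\max_{k<n}\Theta_k>CL)\le\e^{-L}$ for large $C$. It also gives $\E[\max_{k\ge n}\Theta_k^2|Y]\le CL^2$.

\step{Step~2. Supremum norm with free grids.}
Let $\tau_0=0$ and $\tau_{k+1}=\inf\{t\ge\tau_k:|S_t-S_{\tau_k}|=n^{-1/2}\}$, with $S$ extended to all times. By Doob's inequality there is $c>0$ such that $\P(\tau_{k+1}-\tau_k\le c/n|\mathcal F_{\tau_k})\le\frac12$ on $\{\tau_k<\infty\}$. Hence $\E[\e^{-n\tau_k}]\le q^k$, where $q=(1+\e^{-c})/2<1$. For a large fixed integer $R$,
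\[
\P(\tau_{Rn}\le1)\le\e^nq^{Rn}\le\e^{-n}.
\]
On $[0,1)$, let $S^j=S_{\tau_k}$ on $[\tau_k,\tau_{k+1})$ for $k<Rn$, and $S^j=S_{\tau_{Rn}}$ afterwards. The error there is at most $n^{-1/2}$ unless $\tau_{Rn}\le1$.

Restart the construction at time $1$. The error on $[1,2]$ is at most $n^{-1/2}$, except with conditional probability at most $\e^{-n}$ given $Y$. It is always at most $2\sup_{1\le t\le2}|S_t-S_1|$, whose conditional eighth moment is bounded. The Cauchy--Schwarz inequality concludes.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lmm:inner}]
The cost is at most $C\sum_{j\le k}4^{k-j}L^{1+\kappa}4^j\le CL^{2+\kappa}4^k$.

We work conditionally on $Y$, on $\mathcal G$, and write $|\cdot|_4$ for the conditional $L^4$ norm. By Lemma~\ref{lmm:disc}, $|\varphi(S^j)-\varphi(S)|_4\le CL^{-1/2}2^{-j}$. So the bias of $\widehat X_k$ is at most $C2^{-k}$, and $|\Delta_j|_4\le CL^{-1/2}2^{-j}$ for $j\ge1$. Since $|\varphi(S)-\varphi(S_{\cdot\wedge1})|_4\le C$ and $S_{\cdot\wedge1}$ is a function of $Y$, we also have $|\Delta_0-\E[\Delta_0|Y]|_4\le C$.

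Independent centered variables satisfy $|\sum_iV_i|_4^2\le\sqrt3\sum_i|V_i|_4^2$. Therefore
\[
\big|\widehat X_k-\E[\widehat X_k|Y]\big|_4^2\le C4^{-k}+C\sum_{j=1}^k4^{j-k}L^{-1}4^{-j}\le C4^{-k}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lmm:refine}]
By Lemma~\ref{lmm:inner}, the conditional Markov inequality and the bound on the pdf of $X^0$, for every $\psi>0$,
\begin{equation}\label{eq:markov}
\P\Big(\mathcal G,\ |\widehat X_k-X^0|\ge\tfrac12\big(\psi\vee|X^0-\xi|\big)\Big)\le C16^{-k}\int_\R\frac{\dd x}{(\psi\vee|x|)^4}\le C16^{-k}\psi^{-3}.
\end{equation}

Suppose that $I_\ell(\xi)\ne\one_{\{X^0\le\xi\}}$ and $k_\ell(\xi)=k$. Then $\xi$ lies between $\widehat X_k$ and $X^0$. Thus $|\widehat X_k-X^0|\ge\psi_{\ell,k}\vee|X^0-\xi|$, unless $k=\ell$ and $|X^0-\xi|<2^{-\ell}$. Since $16^{-k}\psi_{\ell,k}^{-3}=2^{-\ell}2^{-(\ell-k)/2}$, the probability of an error is at most
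\[
\P(\mathcal G^c)+2\Lambda2^{-\ell}+C2^{-\ell}\sum_{k\le\ell}2^{-(\ell-k)/2}\le C2^{-\ell}.
\]

If $k_\ell(\xi)>k$, then $|\widehat X_k-\xi|<\psi_{\ell,k}$. In that case either $|X^0-\xi|\le2\psi_{\ell,k}$, or the inequality inside \eqref{eq:markov} holds with $\psi=\psi_{\ell,k}$. As $\psi_{\ell,k}\ge2^{-k}\ge2^{-L}$, this gives $\P(k_\ell(\xi)>k)\le C\psi_{\ell,k}$. Hence $\E[4^{k_\ell(\xi)}]\le1+C\sum_{k<\ell}4^k\psi_{\ell,k}\le C2^\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We have $2^{-\ell-1}\le q_\ell\le2^{-\ell}$ and $\E[\widehat H(\xi)]=\E[I_L(\xi)]-\alpha$. By Lemma~\ref{lmm:refine}, uniformly in $\xi$,
\[
\big|\E[\widehat H(\xi)]-(F_{X^0}(\xi)-\alpha)\big|\le C2^{-L},\qquad
\E[\widehat H(\xi)^2]\le2+C\sum_{\ell=0}^L\frac{2^{-\ell}}{q_\ell}\le CL.
\]
By Lemmas~\ref{lmm:inner} and~\ref{lmm:refine}, one iteration costs at most $CL^{2+\kappa}\sum_\ell q_\ell2^\ell\le CL^{3+\kappa}$ on average.

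Let $\lambda=1/(2\Lambda^3)$. The definition of $\mathcal P(\Lambda)$ gives $(\xi-\xi^0_\star)(F_{X^0}(\xi)-\alpha)\ge\lambda(\xi-\xi^0_\star)^2$ on $[-\Lambda,\Lambda]$. The projection does not increase the distance to $\xi^0_\star$. So $e_n=\E[(\xi_n-\xi^0_\star)^2]$ satisfies
\[
e_{n+1}\le(1-2\lambda\gamma_{n+1})e_n+C\gamma_{n+1}2^{-L}\sqrt{e_n}+C\gamma_{n+1}^2L
\le\frac n{n+2}e_n+\frac{C4^{-L}}{n+2}+\frac{CL}{(n+2)^2},
\]
by Young's inequality and $\lambda\gamma_{n+1}=2/(n+2)$. Multiplying by $(n+1)(n+2)$ and summing over $n<N$ gives $N(N+1)e_N\le CN^24^{-L}+CNL$.
\end{proof}

\section{Proofs of the Lower Bound}
\label{apx:lower}

\begin{proof}[Proof of Lemma~\ref{lmm:detect}]
Let $\Sigma_j$ be the set of functions on $[1,2]$ that are admissible with at most $2^j$ intervals. Let $d_j(x)$ be the distance from $x|_{[1,2]}$ to $\Sigma_j$, and set
\[
\delta(x)=\max_{j\in\mathcal J}\big(w_j-d_j(x)\big)^+,\qquad
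\Psi_j(x)=1\wedge\frac{(w_j-\delta(x))^+}{w_j-w_{j+1}}.
\]

\noindent(i) If $d_j(x)=0$, then $\delta(x)\ge w_j$.

\noindent(ii) As a function of $\delta$, $\Psi_j$ varies only on $(w_{j+1},w_j)$, and these intervals are disjoint. Hence
\[
\sum_j(w_j-w_{j+1})|\Psi_j(x)-\Psi_j(x')|\le|\delta(x)-\delta(x')|\le\|x-x'\|.
\]
It remains to note that $w_j\le4(w_j-w_{j+1})$.

\noindent(iii) The set $\Sigma_j$ is invariant under adding constants, so $d_j(W)$ depends only on $Z$. We show that, with probability tending to one, $d_j(W)\ge w_j$ for all $j\in\mathcal J$. On that event $\delta(W)=0$.

Let $\kappa=0$, and split $[1,2]$ into $n=2^{j+1}$ equal intervals. A standard Gaussian lies in $[-\frac14,\frac14]$ with probability less than $\frac15$. By Chebyshev's inequality, outside an event of probability $\OO(2^{-j})$, at most $n/4$ of these intervals have $|\Gamma_I(W)|\le\frac14$. Every $y\in\Sigma_j$ is affine on at least $n/2$ of the intervals. Thus \eqref{eq:Gamma} gives
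\[
\|W-y\|_{L^2[1,2]}^2\ge\frac n4\cdot\frac1{16}\cdot\frac1{40n^2}=\frac{2^{-j}}{5120}.
\]
The exceptional probabilities sum to $\OO(2^{-J})$.

Let $\kappa=1$. For large $n$, a standard Gaussian exceeds $\sqrt{\ln n}$ with probability at least $n^{-2/3}$. So, outside an event of probability at most $\sum_{n>2^J}\exp(-n^{1/3})$, every uniform grid of $[1,2]$ with $n>2^J$ intervals contains one with $|\Gamma_I(W)|>\sqrt{\ln n}$. After subdivision, each $y\in\Sigma_j$ is affine on the intervals of a uniform grid with $2^{j-1}<n\le2^j$. Thus \eqref{eq:Gamma} gives $\sup_{[1,2]}|W-y|^2\ge2^{-j}J(\ln2)/40$.

In both cases $c_0=\frac1{72}$ works.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lmm:lip}]
Along a line segment between two paths, each $\Gamma_I$ is affine. So the labels $b$, $i$ and $b'$ change only finitely often. The functional $\varphi$ is continuous along the segment: $A$ vanishes where $b$ changes, $\beta(\theta)$ vanishes where $i$ changes with $b$ fixed, and $A'$ vanishes where $b'$ changes.

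Now fix the labels. By \eqref{eq:Gamma}, up to absolute factors, the Lipschitz constants are at most $1$ for $G$, $G'$ and $w\theta$, at most $1/w$ for $\beta(\theta)$, and at most $K^2$ for $A$ and $A'$. The sum over $j$ in \eqref{eq:payoff} is $4$-Lipschitz by Lemma~\ref{lmm:detect}(ii). That sum and the whole bracket are bounded by $3w$. The Lipschitz constant of $\varphi$ is therefore at most an absolute multiple of $1+K^2w$, and $K^2w\to0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lmm:tilt}]
For $1\le k\le r+2$, we have $\|B^{(k)}\|_\infty\le C\int_{\eta^2}^\infty t^{-k/2-1}\dd t\le C\eta^{-k}$. Since $a\le\eps$ and $\eta^{-r-2}\le\eps^{-1/2}$, this proves (i).

Gaussian convolution gives
\[
u(\bar\xi_0+x,v)=a\,\partial_x\int_{\eta^2}^{\rho^2}\sqrt{\frac t{t+v}}\,\e^{-x^2/(2(t+v))}\frac{\dd t}t.
\]
The exponential has second derivative at most $1/(t+v)$ in absolute value, and total variation $2$. Hence
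\[
|\partial_xu|\le a\int_0^\infty\frac{\dd t}{t^{1/2}(t+v)^{3/2}}=\frac{2a}v,\qquad
\int|u(x,\rho^2)|\dd x\le\frac{2a}\rho\int_0^{\rho^2}\frac{\dd t}{\sqrt t}=4a.
\]
Finally, $\int B\le2\sqrt{2\pi}\rho$, and $B(x)\ge\e^{-2}\ln(\rho^2/\eta^2)\ge J/6$ for $|x|\le2\eta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prp:regular}]
Write $\bar F_{\nu,h}=\E_{\Q_\nu}[F_{X^h}]$ and $\mathcal E^h=X^h-X^0$, for $h\in\mathcal H\cup\{0\}$. Let $\E_0$ denote the expectation under $\Q_0\otimes\P$, and let $\omega=\omega(W)$.

\step{Step~1. The averaged distributions.}
Given $W$, the phase $\theta$ is uniform on $[-\frac12,\frac12)$, because $U_b$ is uniform. Under $\Q_0$, the cell data $(D_\omega,\Upsilon_\omega)$ have the same law for every cell and are independent of $U$. Consequently, under $\Q_0\otimes\P$, the objects
\[
G,\quad G',\quad A,\quad\theta,\quad(D_\omega,\Upsilon_\omega),\quad(Z^k)_{k\ge1}
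\]
are independent. Both $V$ and $\mathcal E^h$ are functions of the last five. Since $m_\omega=G-w\theta$, by \eqref{eq:tilt} the joint law of the six objects under $\Q_\nu\otimes\P$ has density $\mathcal L_\nu(G)$ with respect to their law under $\Q_0\otimes\P$, where
\[
\mathcal L_0=1,\qquad\mathcal L_1(z)=\frac{1+g(z-w\theta+T_\omega)}{1+u(z-w\theta,\rho^2)}.
\]
Integrating out $G$ gives
\begin{equation}\label{eq:averaged}
\bar F_{\nu,h}(x)=\E_0[\Xi_\nu(x-V-\mathcal E^h)],\qquad\Xi_\nu(y)=\int_{-\infty}^y\mathcal L_\nu(z)\Phi'(z)\dd z.
\end{equation}

By Lemma~\ref{lmm:tilt}(i), $\|\Xi_\nu-\Phi\|_{C^{r+2}}\le C\eps^{1/2}$. Also $\E_0|V|\le\eta+3w$. Given all the objects other than $(Z^k)$, the variable $\mathcal E^h$ is centered with variance at most $25w^2h$. Taylor's formula therefore yields
\begin{equation}\label{eq:averaged:regular}
\|\bar F_{\nu,0}-\Phi\|_{C^r}\to0,\qquad\|\bar F_{\nu,h}-\bar F_{\nu,0}\|_{C^r}\le Cw^2h.
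\end{equation}
In particular $\bar\xi_\nu\to\Phi^{-1}(\alpha)$.

\step{Step~2. Separation of the quantiles.}
Since $2\Phi(z)-1=\sqrt{2/\pi}\,z+\OO(|z|^3)$ on $\R$, the choice of $\sigma_j$ gives
\[
\big|w_jp_j\,\E_0[\zeta_{\omega,b',j}|D_\omega]-D_{\omega,j}\big|\le Cw_j^{-2}|D_{\omega,j}|^3\le C2^j|D_{\omega,j}|^3
\]
for every $b'$. Given $D_\omega$, the variance of $R_\omega$ is at most $\sum_{j,b'}w_j^2p_{b',j}^2\le2^{-K}$. Hence
\[
\E_0|R_\omega-T_\omega|\le C2^{2J}\rho^3+\eps^3=\mathrm{o}(\eta).
\]
By independence, the event
\[
\mathcal A=\{A=1,\ |\theta|\le\tfrac14,\ |G'|\le1,\ |R_\omega-T_\omega|\le\eta\}
\]
has probability at least $\frac34\cdot\frac12\cdot\frac23\,(1-\mathrm{o}(1))\ge\frac15$. On $\mathcal A$, \eqref{eq:loss} gives $|V|\le1$ and $|T_\omega-w\theta-V|\le2\eta$.

Next,
\[
\frac{1+g}{1+u}-1-g=-u\,\frac{1+g}{1+u},
\]
which is at most $3|u|$ in absolute value. We insert this in \eqref{eq:averaged}, use Lemma~\ref{lmm:tilt}(iii), and integrate by parts:
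\begin{align*}
\bar F_{1,0}(\bar\xi_0)-\alpha
&\ge a\,\E_0\Big[\int_{-\infty}^{\bar\xi_0-V}B'(z-w\theta+T_\omega-\bar\xi_0)\Phi'(z)\dd z\Big]-12a\\
&\ge a\,\E_0\big[B(T_\omega-w\theta-V)\Phi'(\bar\xi_0-V)\big]-6a\rho-12a.
\end{align*}
Since $B\ge0$, we may restrict the last expectation to $\mathcal A$. It is then at least $c_\alpha J$. Thus $\bar F_{1,0}(\bar\xi_0)-\alpha\ge20\eps-18a\ge10\eps$. By \eqref{eq:averaged:regular}, $\bar F_{1,0}'\le1$, so $\bar\xi_1\le\bar\xi_0-10\eps$.

\step{Step~3. Concentration.}
We have $F_{X^h}=2^{-K}\sum_bF^b_h$, where $F^b_h$ is the cdf of $X^h$ given $b(W)=b$. It depends only on $U_b$ and on the signs of the cells with key $b$. Under either prior, the families $(F^b_h)_h$ are therefore independent for distinct $b$.

Fix the portfolio, and let $X'=X^0-\eta G'$ and $\Phi_\eta=\Phi(\cdot/\eta)$. Then $|X'-G|\le3w$, and $G'$ is independent of $(X',\mathcal E^h,b(W))$. So
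\[
F^b_h=\E\big[\Phi_\eta(\cdot-X'-\mathcal E^h)\,\big|\,b(W)=b\big].
\]
Let $\mathbb S$ be the Sobolev space $H^{r+1}(\R)$. It is a Hilbert space, and its norm is translation invariant and dominates the $C^r$ norm. By scaling, $\|\Phi_\eta^{(k)}\|_{\mathbb S}\le C\eta^{-r-5}\le C\eps^{-1/2}$ for $1\le k\le4$. Likewise $\|F^b_0-\Phi\|_{\mathbb S}\le C\eps^{-1/2}$.

Given $Y$, $\mathcal E^h$ is an average of $1/h$ i.i.d.\ centered variables bounded by $1$. Its conditional second moment is $h\E[(\mathcal E^1)^2|Y]$. Its conditional third and fourth moments are at most $3h^2$ in absolute value. Taylor's formula in $\mathbb S$, with a remainder of order four, gives
\[
F^b_h-F^b_0=h\,y^b+h^2z^b_h,\qquad\|y^b\|_{\mathbb S}+\|z^b_h\|_{\mathbb S}\le C\eps^{-1/2},
\]
where $y^b$ does not depend on $h$.

Let $\widetilde F$, $\widetilde y$ and $\widetilde z_h$ be the averages over $b$ of $F_0^b$, $y^b$ and $z^b_h$, minus their $\Q_\nu$-expectations. By independence, and since $\sum_{h\in\mathcal H}h^2<\infty$,
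\[
\E_{\Q_\nu}\Big[\|\widetilde F\|_{\mathbb S}^2+\|\widetilde y\|_{\mathbb S}^2+\sum_{h\in\mathcal H}h^2\|\widetilde z_h\|_{\mathbb S}^2\Big]\le C2^{-K}\eps^{-1}\le C\eps^5.
\]
With probability $1-\OO(\eps)$, the bracket is at most $\eps^4/4$. On this event, simultaneously for all $h\in\mathcal H$,
\[
\|F_{X^0}-\bar F_{\nu,0}\|_{C^r}\le\eps^2,\qquad
\|(F_{X^h}-F_{X^0})-(\bar F_{\nu,h}-\bar F_{\nu,0})\|_{C^r}\le\eps^2h.
\]
Together with \eqref{eq:averaged:regular}, Lemma~\ref{lmm:lip} and $|\varphi(W)-X^0|\le5w$, this shows that $\varphi\in\mathcal R(r,\iota)$. By \eqref{eq:averaged:regular}, $\bar F_{\nu,0}'$ is bounded below near $\bar\xi_\nu$, uniformly in small $\eps$. Hence also $|\xi^0_\star-\bar\xi_\nu|\le C\eps^2\le\eps$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prp:info}]
We condition on $U$ and the seed, which have the same law under both priors. The number of reads is bounded.

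\step{Step~1. The likelihood ratio.}
At any stage, let $t_{\omega,j}$ be the charge spent so far on the entries with indices $\omega$ and $j$. Under $\Q_0$, given the transcript, the $D_{\omega,j}$ are independent Gaussian variables with variances $(J\rho^{-2}+t_{\omega,j})^{-1}$. The posterior law of $m_\omega+T_\omega$ is thus $\mathcal N(M_\omega,v_\omega)$, for some $M_\omega$ and for
\[
v_\omega=\sum_{j\in\mathcal J}\frac1{J\rho^{-2}+t_{\omega,j}}.
\]
Initially $(M_\omega,v_\omega)=(m_\omega,\rho^2)$.

Under either prior the cells are independent. So the density of a transcript is the product, over the cells, of the joint density of the entries read in that cell. By \eqref{eq:tilt} and Bayes' formula, the likelihood ratio of the transcript is
\[
\prod_\omega\frac{1+u(M_\omega,v_\omega)}{1+u(m_\omega,\rho^2)},
\]
where unread cells contribute a factor $1$.

\step{Step~2. The information in one read.}
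Condition on the past. The next read changes the pair $(M,v)$ of one cell into $(M',v')$. The value $v'<v$ is determined by the past, and $M'\sim\mathcal N(M,v-v')$ under $P_0$. The conditional likelihood ratio of this read is $(1+u(M',v'))/(1+u(M,v))$. Its Kullback--Leibler divergence is at most its $\chi^2$ divergence. Since $|u|\le\frac12$, the latter is at most four times the conditional $P_0$-variance of $u(M',v')$.

The function $u$ solves the heat equation. For an auxiliary Brownian motion $\widetilde W$, the process $u(M+\widetilde W_s,v-s)$, $0\le s\le v-v'$, is therefore a martingale whose final value has the law of $u(M',v')$. By the It\^o isometry and Lemma~\ref{lmm:tilt}(ii), its variance is at most
\[
\int_{v'}^v\frac{4a^2}{s^2}\dd s=4a^2\Big(\frac1{v'}-\frac1v\Big).
\]

\step{Step~3. Conclusion.}
These bounds telescope within each cell. The chain rule gives, with the final values of $v_\omega$,
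\[
\KL(P_1\|P_0)\le16a^2\,\E_{P_1}\Big[\sum_\omega\Big(\frac1{v_\omega}-\frac1{\rho^2}\Big)\Big].
\]
By the Cauchy--Schwarz inequality, $v_\omega\big(J^2\rho^{-2}+\sum_jt_{\omega,j}\big)\ge J^2$. Equivalently,
\[
\frac1{v_\omega}-\frac1{\rho^2}\le\frac1{J^2}\sum_jt_{\omega,j}.
\]
Summing over $\omega$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We charge only the intervals in $[1,2]$. Suppose that the algorithm costs at most $N$ on $\mathcal R(r,\iota)$. Abort it just before any evaluation that would take its total cost above $16N$. For $\varphi\in\mathcal R(r,\iota)$, this happens with probability at most $\frac1{16}$.

\step{Step~1. Reduction to a reading strategy.}
Run the truncated algorithm on the random portfolio \eqref{eq:payoff}. Let $x$ have $n$ intervals in $[1,2]$. By Lemma~\ref{lmm:detect}(i), $\varphi(x)$ is determined by $x$, $U$ and the entries $\Upsilon_{\omega(x),b'(x),j}$ with $2^j<n$. Since $p_j\ge\frac12$, the charge for reading them is at most
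\[
\sum_{j\in\mathcal J,\ 2^j<n}2\pi w_j^{-2}\le4\pi c_0^{-2}J^{-\kappa}n.
\]
So a reading strategy with total charge at most $CJ^{-\kappa}N$ simulates the truncated algorithm. Proposition~\ref{prp:info} yields
\begin{equation}\label{eq:KL}
\KL(P_1\|P_0)\le C\eps^2J^{-4-\kappa}N.
\end{equation}

\step{Step~2. Testing the priors.}
Decide $\nu=1$ if the algorithm finishes with $\widehat\xi<\bar\xi_0-5\eps$, and $\nu=0$ otherwise. Under $\Q_\nu$, this decision is correct whenever the event of Proposition~\ref{prp:regular} occurs, the algorithm is not aborted, and $|\widehat\xi-\xi^0_\star|\le2\eps$. For small $\eps$, each error probability is thus at most $\frac1{16}+\frac1{16}+\frac14=\frac38$.

The total variation distance between $P_0$ and $P_1$ is then at least $\frac14$, and Pinsker's inequality gives $\KL(P_1\|P_0)\ge\frac18$. By \eqref{eq:KL}, $N\ge c\,\eps^{-2}J^{4+\kappa}$. Since $J\asymp|\ln\eps|$, the theorem follows.
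\end{proof}

\end{document}
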